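# Inertial NETS: A Geometric-Mean Law for the Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Non-Equilibrium Transport Sampler (NETS) of Albergo and Vanden-Eijnden can be trained with a PINN loss $\mathcal P$ or an action matching loss $\mathcal A$, and it can be run with inertia. We ask which loss governs the inertial sampler. The answer is their geometric mean. For convex potentials, a run of length $T$ at the right friction gives importance weights whose squared Hellinger error is $O(\sqrt{\mathcal A\mathcal P}/T)$, up to a $T^{-2}$ term due to the learned drift. For potentials with Hessian bounded below, we determine the worst-case error up to a universal factor in all parameters. The lower bound holds against every friction schedule. The upper bound is non-asymptotic and does not involve the dimension, a spectral gap, or an upper bound on the Hessian. Without a learned drift, it gives a square-root acceleration over the known action bounds for annealed Langevin dynamics on ill-conditioned problems.

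## 1 Introduction

This paper determines what inertia gains in non-equilibrium sampling. Annealed importance sampling (Neal, 2001) and Jarzynski's equality (Jarzynski, 1997) move walkers along a path of densities $\rho_t\propto e^{-U_t}$ and correct their lag with weights. NETS (Albergo & Vanden-Eijnden, 2024) adds a learned drift that reduces the lag. Its authors give two objectives for this drift. They also introduce an inertial sampler and suggest tuning it after training, without analyzing its error.

The two objectives measure one residual in two norms. The PINN loss $\mathcal P$ uses $L^2$, which suits a sampler that does not mix. The excess action matching loss $\mathcal A$ uses $H^{-1}$, which suits a sampler that mixes by diffusion. A residual varying on the length scale $\sigma$ has $\mathcal A\approx\sigma^2\mathcal P$. Walkers with momentum might average it out in time $\sigma$ instead of $\sigma^2$, which points to the quantity $\sigma\mathcal P\approx\sqrt{\mathcal A\mathcal P}$.

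We prove that this is the right quantity. Suppose that $\nabla^2U_t\ge-\kappa$ and that the drift is $K$-Lipschitz. With the best friction, the worst-case squared Hellinger error of the weights after a run of length $T$ is, up to a universal factor,

$$
\min\Big\{1,\ \mathcal P,\ \frac{\sqrt{\mathcal A\mathcal P}}{T}+\frac{\sqrt\kappa\,\mathcal A}{T}+\frac{K\mathcal A}{T^2}\Big\}.
$$

Our **main contributions** are as follows.

- We bound the error at every friction by a weighted sum of the two losses (Proposition 2). The bound does not depend on how fast the residual changes in time.
- We show that every term above is necessary, even with time-dependent friction (Proposition 3). In particular, a rotation in the drift that neither loss detects can destroy the benefit of inertia.
- Without a learned drift, we extend the upper bound to a time-discretized sampler (Proposition 4).

### 1.1 Related work

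**Annealing with additional transport.** The weights used here are due to Vaikuntanathan & Jarzynski (2008); see also Vargas et al. (2024). The PINN objective appears for deterministic flows in Máté & Fleuret (2023), and action matching is due to Neklyudov et al. (2023). Albergo and Vanden-Eijnden bound the Kullback–Leibler (KL) error of the overdamped sampler by the square root of a PINN loss. That bound does not improve with the length of the run.

**Action bounds.** With no learned drift, $\mathcal A$ is the Wasserstein action of the path. Guo, Tao & Chen (2025a,b) show that overdamped annealing for a time of order $\mathcal A/\delta^2$ gives samples and normalizing constants of accuracy $\delta$.

The closest work to ours is Nagler, Falk & Habring (2026). For convex $\beta$-smooth potentials and friction of order $\sqrt\beta$, they bound the terminal KL error of underdamped annealing by $O(\sqrt\beta\,\mathcal A/T)$. We replace $\sqrt\beta$ by $\sqrt{\mathcal P/\mathcal A}$, which can be smaller by the square root of the condition number. We also allow non-convex potentials and learned drifts, and we control the weights. For the terminal law, our metric is weaker than theirs. They also obtain a $T^{-3}$ terminal bound under strong convexity, which we do not recover.

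**Hypocoercivity.** For a fixed convex potential, Cao, Lu & Wang (2023) proved that inertia achieves the square root of the spectral gap. Eberle & Lörler (2024) showed that this is optimal among lifts, and Lu (2026) proved an entropic version. Our proof uses the corrector of Dolbeault, Mouhot & Schmeiser (2015), with a shifted resolvent and a Bochner estimate as in Fan, Li & Lu (2026). Birrell & Rey-Bellet (2019) treat additive functionals, and Brigati et al. (2024) treat weak confinement. These works concern a fixed measure and give rates in terms of a functional inequality. Here the measure moves, and only the two norms of the residual are available.

**Linear response.** For slow driving, dissipation is described by equilibrium time correlations (Sivak & Crooks, 2012). The turnover between low and high friction goes back to Kramers (1940). Our lower bounds use both ideas, together with the flux bound of transition state theory.

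## 2 Methods

### 2.1 Setup and notations

Let $\rho_t=e^{-U_t+F_t}$, $t\in[0,1]$, be probability densities on $\mathbb R^d$, and let $\hat b_t$ be a drift. Inertial NETS has a mobility $\mu>0$ and a diffusion coefficient $\varepsilon_t>0$. Set

$$
T=\sqrt\mu,\qquad \Gamma_t=\mu/\varepsilon_t,\qquad \pi_t=\rho_t\otimes N(0,\mathrm{Id}).
$$

After division of its auxiliary variable by $T$, the sampler of Albergo & Vanden-Eijnden (2024, Sec. 3.1) reads

$$
\begin{aligned}
dX_t&=\hat b_t(X_t)\,dt+TV_t\,dt,\\
dV_t&=-T\nabla U_t(X_t)\,dt-\Gamma_tV_t\,dt+\sqrt{2\Gamma_t}\,dW_t,
\end{aligned}
\qquad (X_0,V_0)\sim\pi_0. \tag{1}
$$

In the time variable $Tt$, this is a unit-mass Langevin dynamics with an added drift. It has duration $T$ and friction $\gamma_t=T/\varepsilon_t$.

**Standing assumption.** The functions $U,\hat b,\varepsilon$ are smooth. Uniformly in $t$:

- all spatial derivatives of order at least one of $\nabla U_t$ and $\hat b_t$ are bounded;
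- $\partial_tU_t$ and its spatial derivatives grow at most polynomially;
- $x\cdot\nabla U_t(x)\ge c_1|x|-c_2$ for some $c_1,c_2>0$.

These conditions justify the calculus, and their constants do not enter Propositions 1–3. The constants that do enter are $\kappa,K\ge0$, where

$$
\nabla^2U_t\ge-\kappa\,\mathrm{Id},\qquad |\nabla\hat b_t|_{\rm op}\le K,\qquad\text{and we put}\quad \bar\kappa=4\kappa+K^2/\mu. \tag{2}
$$

The residual and the normalized weight are

$$
r_t=\nabla\cdot\hat b_t-\nabla U_t\cdot\hat b_t-\partial_tU_t+\partial_tF_t,
\qquad w_t=\exp\int_0^tr_s(X_s)\,ds .
$$

Thus $\partial_t\rho_t+\nabla\cdot(\hat b_t\rho_t)=r_t\rho_t$ and $\int r_t\rho_t=0$. The escorted Jarzynski identity (Vaikuntanathan & Jarzynski, 2008; see also Albergo & Vanden-Eijnden, 2024, Sec. 3.1) states that

$$
\mathbb E[w_t\,h(X_t,V_t)]=\int h\,d\pi_t\qquad\text{for all measurable }h\ge0. \tag{3}
$$

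Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi_t)$, and let

$$
\|r_t\|_{-1}=\sup\{\langle r_t,\chi\rangle:\ \chi\in C_c^\infty(\mathbb R^d),\ \|\nabla\chi\|\le1\}.
$$

The two losses are

$$
\mathcal P=\int_0^1\|r_t\|^2dt,\qquad \mathcal A=\int_0^1\|r_t\|_{-1}^2dt. \tag{4}
$$

The first is the on-policy PINN objective $L_{\rm PINN}$ of NETS, minimized over the learned free energy. For the second, recall that the action matching objective can be written as

$$
L_{\rm AM}[\hat\phi]=\int_0^1\!\!\int\big(\tfrac12|\nabla\hat\phi_t|^2\rho_t-\hat\phi_t\,\partial_t\rho_t\big)\,dx\,dt .
$$

If $\hat b=\nabla\hat\phi$, then $L_{\rm AM}[\hat\phi]-L_{\rm AM}[\hat\phi+\chi]=\int_0^1(\langle r,\chi\rangle-\frac12\|\nabla\chi\|^2)dt$. Hence $\mathcal A=2(L_{\rm AM}[\hat\phi]-\inf L_{\rm AM})$.

If $\hat b=0$, then $\mathcal P$ and $\mathcal A$ are the Fisher–Rao and Wasserstein actions of the path.

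### 2.2 Measuring the quality of the weights

A perfect drift gives $w_1=1$. We measure the departure from this by

$$
\mathcal H=\mathbb E\big(\sqrt{w_1}-1\big)^2=2\big(1-\mathbb E\sqrt{w_1}\big),
$$

the squared Hellinger distance between the weighted and unweighted path laws.

**Proposition 1 (Hellinger error).** *For all $\mu$ and $\varepsilon_t$, we have $\mathcal H\le\min\{2,\mathcal P/4\}$. Moreover:*

1. *The law of $X_1$ is within total variation distance $\sqrt{\mathcal H}$ of $\rho_1$.*
2. *For $0<\delta\le1$, we have $\mathbb P(|w_1-1|>\delta)\le6\mathcal H/\delta^2$.*
3. *The clipped weight $\tilde w=\min(w_1,4)$ has effective sample size $(\mathbb E\tilde w)^2/\mathbb E\tilde w^2\ge1-9\mathcal H$. Reweighting $X_1$ by $\tilde w$ gives a law within total variation distance $\frac43\mathcal H$ of $\rho_1$.*

The proof is in Appendix A.1. The quantity $w_1-1$ in the second item is the relative error of the Jarzynski estimate of the partition function from a single walker. We do not bound the second moment of the unclipped weight.

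### 2.3 Controlling the error with both objectives

The bound $\mathcal P/4$ takes no account of mixing. Our main result does.

**Proposition 2 (Two-loss bound).** *If $|\dot\varepsilon_t|\le\mu$ on $[0,1]$, then*

$$
\mathcal H\le206\,Q,\qquad
Q=\int_0^1\Big[\frac{\|r_t\|_{-1}^2}{\varepsilon_t}+\frac{\varepsilon_t}{\mu}\big(\|r_t\|^2+\bar\kappa\,\|r_t\|_{-1}^2\big)\Big]dt. \tag{5}
$$

*In particular, if $r\not\equiv0$, the constant friction $\gamma_*=\sqrt{\mathcal P/\mathcal A+\bar\kappa}$, that is $\varepsilon=T/\gamma_*$, gives*

$$
\mathcal H\le412\,\frac{\sqrt{\mathcal A\,(\mathcal P+\bar\kappa\mathcal A)}}{T}. \tag{6}
$$

The proof is in Appendix A.2. We have not optimized the constant.

As $\mu\to\infty$ at fixed $\varepsilon$, only the overdamped term $\mathcal A/\varepsilon$ remains. If every $\rho_t$ has Poincaré constant at most $C_{\rm P}$, then $\mathcal A\le C_{\rm P}\mathcal P$. At constant friction this gives

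$$
Q\le\frac{\mathcal P}{T}\cdot\frac{1+C_{\rm P}(\gamma^2+\bar\kappa)}{\gamma}.
$$

For $K=0$, the last factor is the relaxation time bound of Cao, Lu & Wang (2023), up to a constant. So (5) carries that bound over to a moving measure, with $C_{\rm P}$ replaced by $\mathcal A/\mathcal P$. This ratio can be exponentially smaller than $C_{\rm P}$ (Section 5.2).

The main difficulty comes from the motion of the measure. The quantity $\mathbb E\sqrt{w_1}$ is given by a Feynman–Kac equation whose solution is unbounded. Differentiating a hypocoercive corrector along the path produces terms that are linear in $r_t$ and quadratic in this solution, and the $L^2$ norm of $r_t$ does not control them. We therefore add a killing term that keeps the solution below $3$. The energy identity pays for the killed mass, and boundedness lets the PINN loss absorb the extra terms.

### 2.4 Optimality

No friction schedule improves on Propositions 1 and 2 in the worst case.

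**Proposition 3 (Matching lower bound).** *There is a universal $c>0$ with the following property. Given $\mu,\mathcal P_0,\mathcal A_0>0$ and $\kappa,K\ge0$, there are a dimension $d$ and a pair $(U,\hat b)$ satisfying the standing assumption and (2), with $\mathcal P\le\mathcal P_0$ and $\mathcal A\le\mathcal A_0$, such that for every smooth schedule $\varepsilon_t>0$,*

$$
\mathcal H\ge c\,\min\Big\{1,\ \mathcal P_0,\ \frac{\sqrt{\mathcal A_0(\mathcal P_0+\bar\kappa\mathcal A_0)}}{T}\Big\}. \tag{7}
$$

*If $\kappa=K=0$, one can take a Gaussian path with $\hat b=0$ that also satisfies, for every constant $\varepsilon$,*

$$
\mathcal H\ge c\,\min\Big\{1,\ \mathcal P_0,\ \frac{\mathcal A_0}{\varepsilon}+\frac{\varepsilon\mathcal P_0}{\mu}\Big\}. \tag{8}
$$

The proof is in Appendix A.3. Since (6) remains valid when upper bounds on the losses are used to choose the friction, Propositions 1–3 establish the formula in the introduction.

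Its three terms have separate causes. The first reflects the finite speed of the walkers, and the second the rate at which they cross barriers. The third comes from a rotation that preserves every $\rho_t$ and so changes neither loss. In (1) the drift rotates positions but not momenta, so the displacements produced by the momentum largely cancel.

By (8), increasing $\varepsilon$ at fixed $\mu$ eventually removes the benefit of mixing. This differs from the overdamped bound $\mathcal A/\varepsilon$, which decreases to zero.

## 3 Extension to discrete time

Take $\hat b=0$ and a constant $\varepsilon$. Define $(\tilde X,\tilde V)$ by (1) with $\nabla U_t(X_t)$ replaced by $\nabla U_t(\tilde X_{\lfloor Nt\rfloor/N})$. Each of the $N$ steps is a Gaussian update. For a linear interpolation of potentials, a step needs one evaluation of $\nabla U_0$ and one of $\nabla U_1$.

**Proposition 4 (Discretized sampler).** *If also $|\nabla^2U_t|_{\rm op}\le\beta$, then*

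$$
\mathrm{TV}\big(\mathrm{Law}(\tilde X_1),\rho_1\big)\le44\sqrt Q+\frac{2\beta\sqrt{\varepsilon\mu d}}{N}.
$$

*Consequently, for suitable $\varepsilon$ and $\mu$, total variation error $\delta$ is reached with*

$$
N=O\Big(1+\beta\sqrt d\,\mathcal A\,\sqrt{\mathcal P+\kappa\mathcal A}\;\delta^{-4}\Big)
$$

*steps.*

The proof is in Appendix A.4. For comparison, the bound of Guo, Tao & Chen (2025a) for overdamped annealing is $\tilde O(d\beta^2\mathcal A^2\delta^{-6})$, for KL error $\delta^2$. We do not claim that Proposition 4 is optimal.

## 4 Implementation

Proposition 2 suggests training on both objectives together. For a gradient drift and a constant $\varepsilon$, the quantity $Q$ is an increasing affine function of

$$
\min_{\hat F}L_{\rm PINN}[\nabla\hat\phi,\hat F]+2(\gamma^2+\bar\kappa)\,L_{\rm AM}[\hat\phi].
$$

Within a class of $K$-Lipschitz drifts, the parameters of the sampler therefore fix the relative weight of the two losses.

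The friction $\gamma_*$ depends on $\inf L_{\rm AM}$, which is unknown. However, using $\lambda\gamma_*$ multiplies (6) by only $(\lambda+\lambda^{-1})/2$, so a dyadic grid of frictions contains a nearly optimal one.

These statements concern the exact losses under $\rho_t$. We do not address the error made in estimating them from walkers.

## 5 Examples

We evaluate the bound analytically on two families related to the experiments of Albergo and Vanden-Eijnden. In both, $\hat b=0$.

### 5.1 Free lattice field near criticality

On a periodic $L\times L$ lattice, let $U_t(x)=\frac12x\cdot(-\Delta+(2-t)L^{-2})x$. The Hessian has eigenvalues $\lambda_k\asymp(1+|k|^2)/L^2$, indexed by $k\in\mathbb Z^2\cap(-L/2,L/2]^2$. Diagonalizing gives

$$
\|r_t\|^2=\frac1{2L^4}\sum_k\lambda_k^{-2},\qquad
\|r_t\|_{-1}^2=\frac1{4L^4}\sum_k\lambda_k^{-3}.
$$

Hence $\mathcal P\asymp1$, $\mathcal A\asymp L^2$, $\beta\asymp1$ and $\kappa=0$. By (6), a run of length $O(L)$ reaches any fixed accuracy. The action bounds recalled in Section 1.1, including the strongly convex one, require a length of order $L^2$.

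### 5.2 Gaussian mixtures with moving means

Let $\rho_t=\sum_ip_iN(ta_i,\mathrm{Id})$ be a finite mixture with $|a_i|\le R$ and $R\ge1$. If $I$ denotes the component label, then $r_t(x)=\mathbb E[a_I\cdot(x-ta_I)\mid x]$, and the field $\mathbb E[a_I\mid x]$ transports $\rho_t$. Jensen's inequality gives $\mathcal P,\mathcal A\le R^2$. Also $\nabla^2U_t=\mathrm{Id}-t^2\,\mathrm{Cov}(a_I\mid x)\ge-R^2\,\mathrm{Id}$.

Thus (6) gives $\mathcal H=O(R^3/T)$ for any dimension and any number of modes, although the spectral gap can be exponentially small in $R^2$.

## A Appendix

### A.1 Proof of Proposition 1

We have $\sqrt{w_1}-1=\frac12\int_0^1\sqrt{w_t}\,r_t(X_t)\,dt$. Minkowski's inequality and (3) give $\sqrt{\mathcal H}\le\frac12\int_0^1\|r_t\|dt\le\frac12\sqrt{\mathcal P}$. The bound $\mathcal H\le2$ follows from the definition.

For item 1, (3) bounds the total variation distance by $\frac12\mathbb E|w_1-1|$. This is at most $\sqrt{\mathcal H}$ by Cauchy–Schwarz, since $\mathbb E(\sqrt{w_1}+1)^2\le4$.

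For item 2, $|w_1-1|>\delta$ implies $|\sqrt{w_1}-1|>(\sqrt2-1)\delta$, and Markov's inequality applies.

For item 3, we have pointwise $(\tilde w-1)^2\le9(\sqrt{w_1}-1)^2$ and $w_1-\tilde w\le\frac43(\sqrt{w_1}-1)^2$. The effective sample size equals $1-\min_a\mathbb E(a\tilde w-1)^2$, so it is at least $1-9\mathcal H$. By (3), $\rho_1$ is a mixture in which the $\tilde w$-reweighted law has weight $\mathbb E\tilde w\ge1-\frac43\mathcal H$. ∎

### A.2 Proof of Proposition 2

We may assume $0<Q<\infty$. Time subscripts are often omitted, and $\nabla$ means $\nabla_x$. Put

$$
D=\partial_t+\hat b\cdot\nabla,\qquad
\mathsf H=v\cdot\nabla-\nabla U\cdot\nabla_v,\qquad
\mathsf S=\Delta_v-v\cdot\nabla_v,\qquad
\mathsf L=\Delta-\nabla U\cdot\nabla .
$$

The space-time generator of (1) is $\mathcal L=D+T\mathsf H+\Gamma\mathsf S$. In $L^2(\pi_t)$, the operator $\mathsf H$ is antisymmetric and $\mathsf S$ is symmetric. The definition of $r$ gives

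$$
\frac d{dt}\int G\,d\pi_t=\int(DG+rG)\,d\pi_t=\int(\mathcal LG+rG)\,d\pi_t. \tag{9}
$$

All functions below, and the derivatives we take of them, grow at most polynomially. Since $\pi_t$ has exponential tails uniformly in $t$, this justifies (9) and the integrations by parts.

**Step 1: a bounded substitute for the Feynman–Kac function.**

Fix $\alpha>0$ and split $r=r_+-r_-$ into positive and negative parts. Choose smooth compactly supported $q_\pm\ge0$ on $[0,1]\times\mathbb R^d$ such that

$$
\bar e=\tfrac32\big(|r_+-q_+|+|r_--q_-|\big)\qquad\text{satisfies}\qquad\int_0^1\|\bar e\|^2dt\le\alpha^2 .
$$

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Let $u$ solve

$$
\mathcal Lu+\tfrac12u\big(\zeta(u)q_+-q_-\big)=0,\qquad u_1=1. \tag{10}
$$

This is a penalization of the kind used for obstacle problems (El Karoui et al., 1997).

The nonlinearity is smooth and globally Lipschitz in $u$. The transition operators of (1) are bounded on every $C_b^k$, because the noise is additive and the drift has bounded derivatives. Picard iteration in the Duhamel formula therefore gives a classical solution. Its $(x,v)$-derivatives of every order are bounded on $[0,1]$ by Gronwall's lemma, since the highest derivative enters linearly. By (10), their time derivatives grow at most linearly.

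We claim that $0\le u\le3$. Viewing (10) as a linear equation with a bounded potential, the Feynman–Kac formula gives $u>0$. On $\{u\ge3\}$ we have $\mathcal Lu\ge0$. If (1) is started at a point where $u>3$, then $u_t(X_t,V_t)$ is a submartingale until it hits $3$. It does so before time $1$, which contradicts optional stopping.

Equation (10) can be rewritten as

$$
\mathcal Lu+\tfrac12ru=k+e,\qquad k=\tfrac12r_+u\,(1-\zeta(u))\ge0,\qquad|e|\le\bar e .
$$

Set $f=1-u$ and $s=\mathcal Lf=\frac12ru-k-e$. Then

$$
-2\le f\le1,\qquad f_1=0,\qquad|s|\le\tfrac32|r|+\bar e,\qquad-kf\ge k .
$$

The last inequality holds because $k$ vanishes unless $u\ge2$.

Apply (9) to $f^2$ and to $f$. Using $u+f=1$ and $\langle r,1\rangle=0$, we obtain

$$
\frac d{dt}\|f\|^2=2\Gamma\|\nabla_vf\|^2+\langle r,f\rangle-2\langle k+e,f\rangle,
\qquad
\frac d{dt}\langle f,1\rangle=\tfrac12\langle r,f\rangle-\langle k+e,1\rangle .
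$$

Define $J=4\alpha-\int_0^1\langle r,f\rangle dt$. Integrating the first identity gives

$$
\|f_0\|^2+2\int_0^1\Gamma\|\nabla_vf\|^2dt+2\int_0^1\langle k,1\rangle dt\le J. \tag{11}
$$

Integrating the second and using (11) gives

$$
\langle f_0,1\rangle\le(J/2-2\alpha)+J/2+\alpha=J-\alpha .
$$

By Itô's formula and $k\ge0$,

$$
\sqrt{w_t}\,u_t(X_t,V_t)\ge1+M_t-\mathcal E, \tag{12}
$$

where

$$
M_t=-f_0(X_0,V_0)+\int_0^t\sqrt{2\Gamma w}\;\nabla_vu\cdot dW,
\qquad
\mathcal E=\int_0^1\sqrt{w_t}\,\bar e_t(X_t)\,dt .
$$

By (3) and (11), $M$ is a square-integrable martingale with $\mathbb EM_1^2\le J$. By (3) and Cauchy–Schwarz, $\mathbb E\,\mathcal E\le\alpha$. Taking expectations in (12) at $t=1$ yields $\mathbb E\sqrt{w_1}\ge1-J$, that is,

$$
\mathcal H\le2J. \tag{13}
$$

**Step 2: smoothing in position.**

Put

$$
\Lambda=\sqrt{\Gamma^2+K^2+4\kappa\mu},\qquad\ell=T/\Lambda,\qquad\eta=\Gamma/\Lambda\le1 .
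$$

The hypothesis $|\dot\varepsilon|\le\mu$ says that $|\dot\Gamma|\le\Gamma^2$. Since $\dot\ell/\ell=-\Gamma\dot\Gamma/\Lambda^2$ and $\dot\eta=\eta(1-\eta^2)\dot\Gamma/\Gamma$, we have

$$
|\dot\ell|/\ell\le\Lambda,\qquad|\dot\eta|\le\Gamma,\qquad\kappa\ell^2\le\tfrac14,\qquad
Q=\int_0^1\frac{\|r\|^2+\ell^{-2}\|r\|_{-1}^2}{\Gamma}\,dt. \tag{14}
$$

Let $\bar f(x)$ and $j(x)$ be the averages of $f$ and $vf$ over $v\sim N(0,\mathrm{Id})$. Define

$$
\varphi=\mathsf R_t\bar f=\int_0^\infty e^{-a}\,e^{a\ell^2\mathsf L}\bar f\,da,
\qquad\text{so that}\qquad\varphi-\ell^2\mathsf L\varphi=\bar f .
$$

We first check the regularity of $\varphi$. For $i\le3$, the $i$-th derivative of the stochastic flow generated by $\mathsf L$ is bounded at time $a$ by $C(1+a)^{i-1}e^{i\kappa a}$. The moments of the flow grow polynomially in $a$ and in the starting point, because $x\cdot\nabla U\ge-c_2$. As $3\kappa\ell^2<1$, it follows that $\varphi\in C_b^3$, and that $\mathsf R_t$ preserves $C^1$ functions with polynomially bounded gradient. Now divide the identity

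$$
\varphi_{t'}-\varphi_t=\mathsf R_{t'}\big[\bar f_{t'}-\bar f_t+(\ell_{t'}^2\mathsf L_{t'}-\ell_t^2\mathsf L_t)\varphi_t\big]
$$

by $t'-t$. Dominated convergence shows that $\varphi$ and $\nabla\varphi$ are $C^1$ in $t$, with time derivatives of polynomial growth.

Next we need pointwise bounds. Under $\nabla^2U\ge-\kappa\,\mathrm{Id}$, the reverse local Poincaré inequality (Bakry, Gentil & Ledoux, 2014, Theorem 4.7.2) states that

$$
e^{a\mathsf L}(h^2)-(e^{a\mathsf L}h)^2\ge\frac{1-e^{-2\kappa a}}{\kappa}\,|\nabla e^{a\mathsf L}h|^2 .
$$

The fraction is read as $2a$ when $\kappa=0$, and it is always at least $2ae^{-\kappa a}$. For $h=\bar f$, which takes values in $[-2,1]$, the left side is at most $9/4$. Therefore

$$
|\bar f-\varphi|\le3,\qquad
\ell|\nabla\varphi|\le\tfrac32\int_0^\infty e^{-7a/8}(2a)^{-1/2}da\le\tfrac52. \tag{15}
$$

Introduce

$$
n=\|f-\bar f\|,\qquad
m^2=\|\bar f-\varphi\|^2+\ell^2\|\nabla\varphi\|^2=\langle\bar f,\bar f-\varphi\rangle .
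$$

Then $m\le\|\bar f\|$. Bessel's inequality and the Gaussian Poincaré inequality give $\|j\|\le n\le\|\nabla_vf\|$. Bochner's identity $\|\mathsf L\varphi\|^2=\|\nabla^2\varphi\|^2+\langle\nabla\varphi,\nabla^2U\nabla\varphi\rangle$ gives

$$
\ell^2\|\nabla^2\varphi\|\le m. \tag{16}
$$

Finally, $\langle r,f\rangle=\langle r,\bar f-\varphi\rangle+\langle r,\varphi\rangle$. Since $C_c^\infty$ is dense in $H^1(\rho_t)$, this implies $|\langle r,f\rangle|\le(\|r\|^2+\ell^{-2}\|r\|_{-1}^2)^{1/2}m$. By (14),

$$
J\le4\alpha+\Big(Q\int_0^1\Gamma m^2dt\Big)^{1/2}. \tag{17}
$$

**Step 3: the corrector.**

Let $\mathcal C=\ell\langle j,\nabla\varphi\rangle$. Then $|\mathcal C|\le nm\le\frac12\|f\|^2$. With $B_{ik}=\partial_i\hat b_k$, we have $D\nabla\varphi=\nabla D\varphi-B\nabla\varphi$. So (9) gives

$$
\dot{\mathcal C}=\ell\langle Dj,\nabla\varphi\rangle+\ell\langle j,\nabla D\varphi\rangle
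+\Big[\frac{\dot\ell}{\ell}\,\mathcal C-\ell\langle j,B\nabla\varphi\rangle+\ell\langle rj,\nabla\varphi\rangle\Big]. \tag{18}
$$

By (14), (15) and $K\le\Lambda$, the bracket is at most $2\Lambda nm+\frac52\|r\|n$.

For the first term, test $Df=-T\mathsf Hf-\Gamma\mathsf Sf+s$ against $v\cdot\nabla\varphi$. We have

$$
\mathsf S(v\cdot\nabla\varphi)=-v\cdot\nabla\varphi,\qquad
\mathsf H(v\cdot\nabla\varphi)=\mathsf L\varphi+(vv^\top-\mathrm{Id}):\nabla^2\varphi .
$$

The last summand is orthogonal to all functions of $x$ and has norm $\sqrt2\,\|\nabla^2\varphi\|$. Also $\ell T\langle f,\mathsf L\varphi\rangle=-\Lambda m^2$. Using (16) and $\Gamma\le\Lambda$, we find

$$
\ell\langle Dj,\nabla\varphi\rangle\le-\Lambda m^2+(\sqrt2+1)\Lambda nm+\|s\|\,m. \tag{19}
$$

For the second term, fix $\chi\in C_c^\infty(\mathbb R^d)$ and use (9) to differentiate the identity

$$
\langle\varphi-\bar f,\chi\rangle+\ell^2\langle\nabla\varphi,\nabla\chi\rangle=0 .
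$$

The terms containing $D\chi$ cancel, because the identity also holds with $D\chi$ in place of $\chi$. The equation for $f$ gives $\langle D\bar f,\chi\rangle=T\langle j,\nabla\chi\rangle+\langle s,\chi\rangle$. We are left with

$$
\begin{aligned}
\langle D\varphi,\chi\rangle+\ell^2\langle\nabla D\varphi,\nabla\chi\rangle
={}&T\langle j,\nabla\chi\rangle+\ell^2\big\langle(B+B^\top-2\dot\ell/\ell)\nabla\varphi,\nabla\chi\big\rangle\\
&+\langle s,\chi\rangle+\langle r(\bar f-\varphi),\chi\rangle-\ell^2\langle r\nabla\varphi,\nabla\chi\rangle .
\end{aligned}
$$

By (14) and (15), the right side is at most

$$
\big(\Lambda n+4\Lambda m+\|s\|+4\|r\|\big)\big(\|\chi\|^2+\ell^2\|\nabla\chi\|^2\big)^{1/2}.
$$

By density we may take $\chi=D\varphi$. This bounds $\ell\|\nabla D\varphi\|$ by the first factor, and so

$$
\ell\langle j,\nabla D\varphi\rangle\le n\big(\Lambda n+4\Lambda m+\|s\|+4\|r\|\big). \tag{20}
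$$

Put $\varrho=\|r\|+\|\bar e\|$, so that $\|s\|\le\frac32\varrho$. Combining (18)–(20) gives

$$
\dot{\mathcal C}\le-\Lambda m^2+\Lambda(9nm+n^2)+\varrho\big(\tfrac32m+8n\big).
$$

**Step 4: conclusion.**

Since $\eta\Lambda=\Gamma$, $\eta\le1$ and $|\dot\eta|\le\Gamma$, Young's inequality yields

$$
\frac d{dt}(\eta\,\mathcal C)\le-\Gamma m^2+\Gamma(10nm+n^2)+\varrho\big(\tfrac32m+8n\big)
\le-\tfrac12\Gamma m^2+102\,\Gamma n^2+19\,\frac{\varrho^2}{\Gamma}.
$$

Integrate over $[0,1]$, using $\mathcal C_1=0$, $|\mathcal C_0|\le\frac12\|f_0\|^2$ and (11). As $\alpha\to0$, we obtain

$$
\int_0^1\Gamma m^2dt\le102\,J+38\,Q+o(1).
$$

Insert this in (17). The positive root of $y^2=102y+38$ is less than $103$, so

$$
\limsup_{\alpha\to0}J\le103\,Q. \tag{21}
$$

Together with (13), this proves (5). For constant $\varepsilon$ we have $Q=\mathcal A/\varepsilon+\varepsilon(\mathcal P+\bar\kappa\mathcal A)/\mu$, and minimizing over $\varepsilon$ gives (6). ∎

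### A.3 Proof of Proposition 3

Set $\sigma^2=\mathcal A_0/(2\mathcal P_0)$. The last entry in (7) is at most a universal multiple of

$$
\mathcal P_0\,\max\Big\{\frac\sigma T,\ \frac{K\sigma^2}{T^2},\ \frac{\sqrt\kappa\,\sigma^2}{T}\Big\}. \tag{22}
$$

We realize each of these three times as a lower bound on an equilibrium correlation time.

**Step 1: reduction to equilibrium.**

Steps 2 and 3 construct two-dimensional blocks $(U^0,b^0,g)$ with the following properties:

- $\rho^0\propto e^{-U^0}$ has Poincaré constant at most $\sigma^2$;
- $\nabla\cdot(b^0\rho^0)=0$ and $b^0\cdot\nabla g=0$;
- $g$ has bounded Hessian, and under $\rho^0$ it has mean zero and variance at most one.

Take $N$ independent copies of the system $U_t=U^0-\theta tg$, $\hat b=b^0$, where $N\theta^2=\mathcal P_0/2$. The residual of one copy is $\theta(g-\int g\rho_t)$.

For large $N$, the variance of $g$ under $\rho_t$ is at most $2$, and the Poincaré constant of $\rho_t$ is at most $2\sigma^2$. This is explicit in Step 2. In Step 3 it holds because $g$ is bounded, so that $\rho_t/\rho^0\to1$ uniformly. Poincaré inequalities tensorize, so the product system has $\mathcal P\le\mathcal P_0$ and $\mathcal A\le2\sigma^2\mathcal P\le\mathcal A_0$.

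Let $(X^\theta,V^\theta)$ denote one copy. For $\theta=0$, its law is $\rho^0\otimes N(0,\mathrm{Id})$ at all times, whatever the schedule. Define

$$
S=\mathbb E\Big(\int_0^1g(X^0_t)\,dt\Big)^2 .
$$

Couple the copies with parameters $\theta$ and $0$ through the same initial condition and noise. Friction only decreases the norm of their difference $\Delta_t$, so

$$
\tfrac d{dt}|\Delta_t|\le C|\Delta_t|+C\theta|\nabla g(X_t^0)| .
$$

In this step, $C$ may depend on the block and on $T$, but not on $\theta$ or the schedule. Gronwall's lemma gives $\sup_t\|\Delta_t\|_{L^8}\le C\theta$.

Write the final weight of one copy as $e^{\theta Y}$. It follows that $\|Y-\int_0^1g(X^0_t)dt\|_{L^4}\le C\theta$ and $\|Y\|_{L^4}\le C$. Since $|e^a-1|\ge|a|-a^2/2$, the error $\mathcal H_1$ of one copy satisfies

$$
\sqrt{\mathcal H_1}\ge\tfrac\theta2\big(\sqrt S-C\theta\big).
$$

Steps 2 and 3 bound $S$ below by a positive number independent of the schedule. Hence one large $N$ gives $\mathcal H_1\ge\theta^2S/8$ for all schedules. Independence of the copies then yields

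$$
\mathcal H=2\big(1-(1-\mathcal H_1/2)^N\big)\ge2\big(1-e^{-\mathcal P_0S/32}\big)\ge\min\{1,\mathcal P_0S/32\}. \tag{23}
$$

From now on $\theta=0$.

**Step 2: a rotating Gaussian.**

Take

$$
U^0=\frac{|x|^2}{2\sigma^2},\qquad b^0=K(-x_2,x_1),\qquad g=\frac{|x|^2}{2\sigma^2}-1 .
$$

Identify $\mathbb R^2$ with $\mathbb C$, and set $Z=X/(\sqrt2\sigma)$, $P=V/\sqrt2$ and $\omega=T/\sigma$. Then

$$
dZ=(iKZ+\omega P)\,dt,\qquad dP=-(\omega Z+\Gamma P)\,dt+\sqrt{2\Gamma}\,d\mathsf W,
$$

where $\mathsf W$ is a complex Brownian motion with $\mathbb E|\mathsf W_t|^2=t$. This is a circular Gaussian process with $\mathbb E|Z|^2=\mathbb E|P|^2=1$. By Wick's formula,

$$
S=\int_0^1\!\!\int_0^1\big|\mathbb E[Z_t\bar Z_s]\big|^2\,ds\,dt .
$$

Fix $s<t$. For $a\in[s,t]$ let

$$
G(a)=\int_a^t\exp\Big(-iKa'-\int_a^{a'}\Gamma\Big)\,da',
$$

so that $G'=\Gamma G-e^{-iKa}$ and $G(t)=0$. Itô's formula for $G(a)P_a$ gives

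$$
e^{-iKt}Z_t-e^{-iKs}Z_s=\omega\Big[G(s)P_s+\int_s^t\sqrt{2\Gamma}\,G\,d\mathsf W\Big]-\omega^2\int_s^tGZ\,da .
$$

The bracket has second moment $|G(s)|^2+2\int_s^t\Gamma|G|^2$. By the equation for $G$, this is at most $2\int_s^t|G|$. With $y=\omega^2(t-s)\sup|G|$, the left side therefore has $L^2$ norm at most $\sqrt{2y}+y$. If $y\le\frac14$, this norm is less than $1$, and so $|\mathbb E[Z_t\bar Z_s]|\ge\frac12$.

Next,

$$
\sup|G|\le\min\{t-s,\ 2/K,\ 1/\min\Gamma\}.
$$

The middle bound follows by integration by parts, since $\exp(-\int_a^{a'}\Gamma)$ is positive and decreasing in $a'$. The set $\{|t-s|\le\tau\}$ has area at least $\min(1,\tau)$ in the unit square. Hence

$$
S\ge\tfrac14\min\{1,\tau\},\qquad
\tau=\max\Big\{\frac{\sigma}{2T},\ \frac{K\sigma^2}{8T^2},\ \frac{\sigma^2}{4\max_t\varepsilon_t}\Big\}. \tag{24}
$$

With (23), this accounts for the first two times in (22) and for the term $\mathcal A_0/\varepsilon$ in (8).

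For the other term in (8), let $K=0$ and let $\Gamma$ be constant. Then $\mathbb E[Z_{s+a}\bar Z_s]=z(a)$, where

$$
z'=\omega p,\qquad p'=-\omega z-\Gamma p,\qquad(z,p)(0)=(1,0).
$$

We have $e^{-2\Gamma a}\le z^2+p^2\le1$ and

$$
2z^2=z^2+p^2-\omega^{-1}\big((zp)'+\Gamma zp\big).
$$

With $\tau'=\min\{\frac12,1/\Gamma\}$, this gives

$$
S=2\int_0^1(1-a)z(a)^2da\ge\int_0^{\tau'}z(a)^2da\ge\tfrac12\big(e^{-2}\tau'-\omega^{-1}\big).
$$

If $\omega^{-1}\le e^{-2}\tau'/2$, we use this bound. Otherwise we use (24). In both cases $S\ge e^{-2}\tau'/16$. Since $1/\Gamma=\varepsilon/\mu$, this proves (8).

**Step 3: a double well.**

For $p\ge1$, let

$$
\nu(y)=(2\pi)^{-1/2}e^{-(y^2+p^2)/2}\cosh(py)
$$

be the equal mixture of $N(p,1)$ and $N(-p,1)$. It satisfies $(-\log\nu)''\ge1-p^2$.

Muckenhoupt's criterion (Bakry, Gentil & Ledoux, 2014, Sec. 4.5) bounds the Poincaré constant of this symmetric density by $4\sup_{y>0}\nu([y,\infty))\int_0^y\nu^{-1}$. On $[0,\infty)$, $\nu$ is within a factor $2$ of the density of $N(p,1)$. Split the integral at $p$. The part below $p$ contributes $O(e^{p^2/2}/p)$, and the part above $p$ contributes $O(1)$. So the Poincaré constant is at most $C_0e^{p^2/2}/p$ for a universal $C_0$.

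If $\kappa\sigma^2<C_0\sqrt e$, the third time in (22) is at most a universal multiple of the first, and Step 2 suffices. Otherwise, choose $p\ge1$ with

$$
C_0\,p\,e^{p^2/2}=\kappa\sigma^2 .
$$

Let $\rho^0$ be the product of two copies of $\nu$, each dilated by the factor $p/\sqrt\kappa$. Its Poincaré constant is at most $\sigma^2$, and $\nabla^2U^0\ge(-\kappa+\kappa/p^2)\,\mathrm{Id}$. Take

$$
b^0=0,\qquad g(x)=h(x_1)h(x_2),\qquad h(x)=\tanh(\sqrt\kappa\,x).
$$

Then (2) holds for small $\theta$.

Let $\xi_t$ be one coordinate of $X_t^0$. We have $\mathbb Eh(\xi_t)^2\ge\frac12\tanh^2(1)\ge\frac14$, and

$$
\mathbb E|h'(\xi_t)|=\sqrt\kappa\int\frac{\nu(y)}{\cosh^2(py)}\,dy
\le\sqrt{\frac\pi2}\,\frac{\sqrt\kappa}{p\,e^{p^2/2}}
=\sqrt{\frac\pi2}\,\frac{C_0}{\sqrt\kappa\,\sigma^2}.
$$

At each fixed time, $\dot\xi_t$ is independent of $\xi_t$, and $\mathbb E|\dot\xi_t|=T\sqrt{2/\pi}$. Since $|h|\le1$,

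$$
\mathbb E[h(\xi_s)h(\xi_t)]\ge\tfrac14-\mathbb E|h(\xi_t)-h(\xi_s)|\ge\frac14-\frac{C_0T|t-s|}{\sqrt\kappa\,\sigma^2}.
$$

The two coordinates are independent, so

$$
S=\int_0^1\!\!\int_0^1\big(\mathbb E[h(\xi_s)h(\xi_t)]\big)^2ds\,dt
\ge\frac1{64}\min\Big\{1,\ \frac{\sqrt\kappa\,\sigma^2}{8C_0T}\Big\}.
$$

Choose the block that corresponds to the largest time in (22). Then (23) proves (7). ∎

### A.4 Proof of Proposition 4

Let $\tau=1\wedge\inf\{t:w_t\le1/40\}$. If $\tau<1$, then $\sqrt{w_\tau}\,u_\tau\le3/\sqrt{40}<0.48$. By (12), this forces $\sup_t|M_t|\ge\frac12$ or $\mathcal E\ge0.02$. The inequalities of Doob and Markov give $\mathbb P(\tau<1)\le4J+50\alpha$. Letting $\alpha\to0$ and using (21), we obtain

$$
\mathbb P(\tau<1)\le412\,Q .
$$

The exact and discretized dynamics differ only in the drift of $V$. Girsanov's theorem, applied after localization, bounds the KL divergence of the exact path law from the discretized one, both stopped at $\tau$, by

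$$
\frac\varepsilon4\,\mathbb E\int_0^\tau\big|\nabla U_t(X_t)-\nabla U_t(X_{\lfloor Nt\rfloor/N})\big|^2dt
\le\frac{\varepsilon\mu\beta^2}{8N^2}\,\mathbb E\int_0^\tau|V_t|^2dt .
$$

Here we used $|X_t-X_{t_k}|^2\le\mu(t-t_k)\int_{t_k}^t|V_s|^2ds$ on each step, with $t_k=k/N$. Before $\tau$ we have $w_t\ge1/40$, so (3) gives

$$
\mathbb E\int_0^\tau|V_t|^2dt\le40\int_0^1\mathbb E[w_t|V_t|^2]\,dt=40\,d .
$$

By Pinsker's inequality, the stopped laws are within total variation distance $2\beta\sqrt{\varepsilon\mu d}/N$. Removing the stopping adds at most $\mathbb P(\tau<1)$. With Propositions 1 and 2, we conclude that

$$
\mathrm{TV}\big(\mathrm{Law}(\tilde X_1),\rho_1\big)\le\sqrt{206\,Q}+412\,Q+\frac{2\beta\sqrt{\varepsilon\mu d}}{N}.
$$

If $206\,Q\le1$, the first two terms sum to at most $44\sqrt Q$. Otherwise the claimed bound exceeds $1$.

Finally, take $\varepsilon=C\mathcal A/\delta^2$ and $\mu=C\varepsilon(\mathcal P+4\kappa\mathcal A)/\delta^2$, with $C$ a large universal constant. Then $Q=2\delta^2/C$, and $N=\lceil4\beta\sqrt{\varepsilon\mu d}/\delta\rceil$ gives the stated number of steps. ∎
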